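# More Can Still Be Less: A Counterexample to the Monotonicity of PopAccu, and Short Hardness Proofs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dong, Saha and Srivastava introduced the fusion model PopAccu and stated that it is monotonic: adding an independent good source never lowers its accuracy. We take this to be their main theorem. We cannot give a simpler proof of it, because it is false. Three sources refute it, and five do so with all accuracies above 1/2.

We give a two-line proof of the inequality on which their argument rests. We prove monotonicity of PopAccu when there is one false value, and recall why the Bayes rule is monotonic for any known false-value distribution.

We also give short proofs of their two hardness results. With source-specific error distributions, one reduction proves their #P-completeness theorem and their conjecture that the accuracy of voting is #P-hard to compute. With arbitrary costs and exact accuracies, another proves NP-hardness of their three source-selection problems for all three of their fusion models.

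## 1. INTRODUCTION

### 1.1 Motivation

When sources disagree, a fusion model decides which value to keep. Dong, Saha and Srivastava [3] ask which sources are worth buying for this purpose. They single out monotonicity as the most important property of a fusion model, and their Theorem 3.4 asserts it for PopAccu. We begin with an example.

**Example 1.1.** *An item has one true value and two false ones. Three independent sources each report the true value with probability .4 and each false value with probability .3. They are "good" in the sense of [3], since the truth is their most likely report.*

*PopAccu gives each source the negative weight* ln(.4/.6)*. In a two-to-one split its popularity corrections cancel, so it sides with the minority. Summing over unanimity, two-to-one splits and three-way splits, its accuracy is*

$$.4^3+3(.4)(.6^2)\tfrac12+(.4)(.6^2)\tfrac12=.352 .$$

*One source alone has accuracy .4.* □

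### 1.2 Our contributions

First, we show that the failure persists when all weights are positive, and that no correction depending only on a value's vote count and the number of sources gives a monotonic model. We then prove what remains true (Section 3).

Second, we prove Theorem 4.2 of [3] by a single reduction. In the same setting, where each source has its own error distribution, the reduction also proves the conjecture preceding that theorem (Section 4).

Finally, we prove the NP-completeness assertions of Theorem 5.4 of [3], taking its accuracy oracle to be exact. We prove its polynomial-time assertion for Vote, but only in special cases for Accu and PopAccu (Section 5).

No proof uses a result of [3]. The hardness proofs start from two standard facts: the permanent of a 0–1 matrix is #P-hard to compute [8], and Subset Sum is NP-hard [5].

## 2. PROBLEM DEFINITION

**Sources.** An item has a true value $v_0$ and false values $v_1,\dots,v_n$, whose *popularities* $p_1,\dots,p_n$ sum to 1. Sources report independently. Source $S$ reports $v_0$ with probability $A(S)\in(0,1)$, its *accuracy*, and reports $v_j$ with probability $(1-A(S))p_j$. It is *good* if $A(S)>(1-A(S))p_j$ for every $j$. The *odds* of a set $B$ of sources are

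$$o(B)=\prod_{S\in B}\frac{A(S)}{1-A(S)} .$$

**Data fusion.** The reports divide a set $\bar S$ of $m$ sources into *blocks* of agreeing sources. We call this partition the *pattern*. A *fusion model* sees the pattern and selects a block, possibly at random. Its *accuracy* is the probability that this block reported $v_0$, and is 0 if there are no sources.

The three models of [3] select a block with the largest score in the table below. For Accu and PopAccu, the score is the exponential of the confidence in [3, Section 3]. We put $0^0=1$ and break ties uniformly at random.

| Model | Score of a block $B$ of size $b$ |
|---|---|
| Vote | $b$ |
| Accu, assuming $N\ge1$ false values | $N^b\,o(B)$ |
| PopAccu | $o(B)\big/\big(b^b(m-b)^{m-b}\big)$ |

**Definition 2.1.** *A model is* monotonic *if enlarging a set of good sources by further good sources never lowers its accuracy.* □

**Source selection.** Each source has a cost, and costs add. The gain of a set is $G(A)$, where $A$ is its fusion accuracy and $G$ is a given nondecreasing function computable in polynomial time.

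**Definition 2.2.** *MaxGLimitC maximizes gain under a budget. MinCLimitG minimizes cost under a lower bound on gain. Marginalism maximizes profit, that is, gain minus cost, under an optional budget.* □

## 3. PROPERTIES OF FUSION MODELS

### 3.1 PopAccu is not monotonic

**Theorem 3.1.** *PopAccu is order independent but not monotonic. Moreover:*

1. *Monotonicity fails on an instance with all accuracies above 1/2 and no tie for the largest score.*
2. *The model remains non-monotonic if $b^b(m-b)^{m-b}$ is replaced by any positive function $d(b,m)$.*

**Proof.** The scores do not involve the order of the sources.

(1) Take a source $S_1$ of accuracy $18/19$ and four sources of accuracy $2/3$. Their odds are 18 and 2. Take two false values, with popularities $p=.95$ and $q=.05$. The possible scores are:

| Block size | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| With $S_1$ | 18/256 | 36/108 | 72/108 | 144/256 | 288/3125 |
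| Without $S_1$ | 2/256 | 4/108 | 8/108 | 16/256 | – |

Every upper entry exceeds every lower entry, except that $18/256<8/108$. So PopAccu overrules $S_1$ exactly when the pattern consists of $\{S_1\}$, another singleton and a triple. There are four such patterns, and in each it selects the triple.

For a fixed one of them,

$$\Pr(\text{pattern, triple right})=\tfrac1{19}\left(\tfrac23\right)^3\tfrac13\cdot 2pq,$$

$$\Pr(\text{pattern, }S_1\text{ right})=\tfrac{18}{19}\left(\tfrac13\right)^4(p^3q+pq^3).$$

The accuracy on all five sources, minus the accuracy on $S_1$ alone, is therefore

$$\frac{4pq}{19\cdot81}\big(16-18(p^2+q^2)\big)=\frac{4pq}{19\cdot81}(16-16.29)<0 .$$

(2) Take three sources of accuracy $a$, so small that $a/(1-a)<d(2,3)/d(1,3)$. The minority then wins every two-to-one split. With $n$ equally popular false values, the accuracy is

$$a^3+3a(1-a)^2\tfrac1n+a(1-a)^2\left(1-\tfrac1n\right).$$

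As $n\to\infty$, this tends to $a\big(a^2+(1-a)^2\big)<a$. The sources are good for large $n$. □

The first instance also refutes Lemma 5.2 of [3], which says that the most accurate sources form a best set of their size. Replace the four sources of accuracy $2/3$ by four of accuracy $3/5$. Every lower entry is now at most $1/32<18/256$. PopAccu then always follows $S_1$, and its accuracy rises to $18/19$.

### 3.2 What the original argument shows

The proof in [3] works with positive distributions $Pop(\cdot\mid v)$ on the values other than $v$. For a new source of accuracy $A$, put $P_v(v)=A$ and $P_v(u)=(1-A)Pop(u\mid v)$ for $u\ne v$. That proof bounds the product below, written there as $R'_j/R_j$, by splitting it into three factors and optimizing them. The bound is a case of Gibbs' inequality.

**Proposition 3.2.** *If $A>(1-A)Pop(v_j\mid v_0)$, then*

$$\prod_u\left(\frac{P_{v_0}(u)}{P_{v_j}(u)}\right)^{P_{v_0}(u)}>1 .$$

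**Proof.** By the weighted AM–GM inequality, the reciprocal is at most $\sum_uP_{v_j}(u)=1$, with equality only if $P_{v_j}=P_{v_0}$. But $P_{v_j}(v_j)=A>P_{v_0}(v_j)$. □

Thus, with the popularities held fixed, a new source raises the *expected* log-likelihood ratio of $v_0$ against $v_j$. This does not give monotonicity. Accuracy depends on how often the ratios favor $v_0$, which their expectations do not determine. PopAccu also re-estimates the popularities after each report.

### 3.3 Monotonic models

Let $P(\Pi,B)$ be the probability that the pattern is $\Pi$ and its block $B$ reports $v_0$. Given the accuracies and popularities, the model Bayes selects a block maximizing $P(\Pi,B)$. The following argument is classical.

**Theorem 3.3.** *No fusion model applied to a subset of $\bar S$ is more accurate than Bayes applied to $\bar S$. In particular, Bayes is monotonic for every known false-value distribution.*

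**Proof.** A model for a nonempty subset gives a model for $\bar S$: ignore the other sources, and select the block containing the chosen one. Any model for $\bar S$ has accuracy

$$\sum_\Pi\sum_{B\in\Pi}\Pr(\text{select }B\mid\Pi)\,P(\Pi,B)\le\sum_\Pi\max_{B\in\Pi}P(\Pi,B),$$

and Bayes attains this bound. □

**Corollary 3.4.** *With $n$ equally popular false values, Accu with $N=n$ is Bayes. With one false value, PopAccu is Bayes. Both are monotonic in these cases.*

**Proof.** With equal popularities,

$$P(\Pi,B)=K\,n^{|B|-m}\,o(B)\prod_{S\in\bar S}(1-A(S)),$$

where $K$ counts the assignments of distinct false values to $|\Pi|-1$ blocks. Only the factor $n^{|B|}o(B)$ depends on $B$. If $n=1$, there are at most two blocks. Complementary blocks have the same PopAccu denominator, so PopAccu also maximizes $o(B)$. □

PopAccu was meant to be monotonic without knowing the popularities. A version of this goal can be reached if we allow abstention and count it as an error.

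**Corollary 3.5.** *Let all accuracies exceed 1/2. Return the value of a block $B$ if $o(B)>o(\bar S\setminus B)$. Give each block attaining equality probability 1/2 of being returned, and otherwise abstain. For every false-value distribution, adding such sources never lowers the probability of returning $v_0$.*

**Proof.** All odds exceed 1. Hence a block with strict inequality is the only one that qualifies, and at most two blocks attain equality, so the rule is well defined. Its chance of returning $v_0$ depends only on which sources are right, and so not on the popularities. With one false value the rule is PopAccu, and Corollary 3.4 applies. □

## 4. QUALITY ESTIMATION

In this section only, we use the setting of the proof of [3, Theorem 4.2]. Each source has its own rational distribution on $v_0,\dots,v_n$, with zero probabilities allowed. It is good if $v_0$ is its unique most likely report.

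Let $\hat A$ be the probability that $v_0$ gets strictly more votes than every other value. Let $\hat B$ be the probability that this happens and every value gets a vote. In [3], hardness is proved for $\hat B$ and conjectured for $\hat A$. As usual, membership in #P is meant after clearing a known denominator, and hardness is under Turing reductions.

**Theorem 4.1.** *For good sources with source-specific distributions, computing $\hat B$ and computing $\hat A$ are both #P-complete.*

**Proof.** For membership, let each source determine its report from a uniform integer between 1 and a common denominator of its probabilities. Both events can be checked in polynomial time from these integers.

For hardness, let $M$ be an $n\times n$ 0–1 matrix. Put $x=n!+1$, $D_i=x+\sum_jM_{ij}$ and $D=\prod_iD_i$. For $1\le i\le n$, source $i$ reports $v_0$ with probability $x/D_i$ and $v_j$ with probability $M_{ij}/D_i$. Two more sources always report $v_0$. All sources are good. Give each outcome the integer weight $D$ times its probability.

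If none of the first $n$ sources reports $v_0$, then $v_0$ wins exactly when their reports are a permutation of $v_1,\dots,v_n$. These permutations have total weight $\operatorname{perm}M$. If any of them reports $v_0$, the weight is a multiple of $x$ and some false value gets no vote. Hence

$$D\hat B=\operatorname{perm}M,\qquad D\hat A\equiv\operatorname{perm}M\pmod x .$$

Since $0\le\operatorname{perm}M<x$, either quantity gives the permanent. □

The source-specific distributions matter. With $m$ sources and the shared popularities of Section 2, conditioning on the number $t$ of correct reports and applying the multinomial formula gives

$$\hat A=\sum_{t=1}^m\Big([y^t]\prod_{S}\big(1-A(S)+A(S)y\big)\Big)\,(m-t)!\;[z^{m-t}]\prod_{j=1}^n\sum_{i=0}^{t-1}\frac{(p_jz)^i}{i!}.$$

Brackets denote coefficient extraction, a standard device for multinomial probabilities (compare [6]). This expression can be evaluated in polynomial time.

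## 5. SOURCE SELECTION

We return to shared popularities. If all sources are almost equally accurate, the three models agree with majority voting on odd sets with one false value. The accuracy of the majority is then almost linear in the source accuracies, so one reduction serves all nine pairs of problem and model.

**Theorem 5.1.** *With arbitrary costs, the decision versions of MaxGLimitC, MinCLimitG and Marginalism are NP-hard for each of Vote, Accu and PopAccu, even with one false value. The first two are hard for $G(A)=A$. The third is hard without a budget, for a step function $G$ given in the input. Given an oracle for exact accuracy, all three are in NP.*

**Proof.** For membership, guess the set and query the oracle.

For hardness, take a Subset Sum instance with nonnegative integers $w_1,\dots,w_k$ of total $W$, and a target $1\le t\le W$. By appending zeros, assume $k=2h+1\ge3$. Then append $k$ more zeros. Writing $w(T)=\sum_{i\in T}w_i$, the instance is solvable exactly when some $T$ has $|T|=k$ and $w(T)=t$.

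For sources of accuracy $2/3$, let $f$ be the accuracy of the majority of $k$ of them. Let $\pi=\binom{2h}{h}(2/9)^h$ be the probability that $2h$ of them tie. Put

$$\delta=\frac{\pi}{12kW^2},\qquad \eta=\frac{\pi\delta}{3},\qquad \theta=f+\eta\left(t-\tfrac12\right),\qquad \tau=k(W+1)+t .$$

Give source $i$ cost $W+1+w_i$ and accuracy $(2+\delta w_i)/3$. All these numbers are computable in polynomial time. We may think of source $i$ as independently *informed* with probability $\delta w_i$. An informed source is always right, and an uninformed one is right with probability $2/3$.

We claim that $T$ has cost at most $\tau$ and accuracy at least $\theta$ exactly when $|T|=k$ and $w(T)=t$.

*Case $|T|>k$.* The cost is at least $(k+1)(W+1)>\tau$.

*Case $|T|<k$.* Some source is informed with probability at most $\delta W<\pi/6$. Given that none is, Theorem 3.3 and Corollary 3.4 bound the accuracy by that of majority voting on $2h$ sources of accuracy $2/3$. That accuracy is $f-\pi/6$, because a $k$-th source matters only in a tie, where it raises the chance of success from $1/2$ to $2/3$. So the accuracy of $T$ is less than $f$, and $f<\theta$.

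*Case $|T|=k$.* Since $\delta w_i\le 1/(12k)$, the odds of each source lie between $2$ and $2(1+\frac1{6k})$. A minority block thus has odds at most $2^he^{1/12}$, while a majority block has odds at least $2^{h+1}$. Their PopAccu denominators are equal, so all three models select the majority.

Let $Z$ be the number of informed sources in $T$, and $g(Z)$ the accuracy given $Z$. Then $g(0)=f$. Also $g(1)=f+\pi/3$, since the informed source matters only when the others tie. For $Z\ge2$, both $g(Z)-f$ and $\pi Z/3$ lie in $[0,Z]$. Hence, for every $Z$,

$$|g(Z)-f-\pi Z/3|\le Z(Z-1).$$

Now $\mathbb E Z=\delta w(T)$ and $\mathbb E[Z(Z-1)]\le(\delta W)^2=\eta/(4k)$. So the accuracy differs from $f+\eta w(T)$ by less than $\eta/2$. It is therefore at least $\theta$ exactly when $w(T)\ge t$. The cost is at most $\tau$ exactly when $w(T)\le t$. This proves the claim.

With $G(A)=A$, the claim gives hardness of the first two problems. For Marginalism, let $G(A)=\tau+1$ if $A\ge\theta$, and $G(A)=0$ otherwise. A set has profit at least 1 exactly when its accuracy is at least $\theta$ and its cost is at most $\tau$. □

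Theorem 5.4 of [3] also asserts that MaxGLimitC is easy when the budget covers all sources. We prove the following part of that assertion.

**Proposition 5.2.** *Given the oracle, MaxGLimitC without a budget is solvable in polynomial time for Vote. The same holds for Accu and PopAccu in the cases of Corollary 3.4.*

**Proof.** Raising the accuracy of a source amounts to turning each of its false reports into a true one with a fixed probability. This never lowers the chance that Vote selects $v_0$. So it suffices to sort the sources by decreasing accuracy and test every prefix. In the cases of Corollary 3.4, select all sources. □

## 6. RELATED WORK

The models and problems are those of Dong, Saha and Srivastava [3]. We know of no earlier counterexample to their monotonicity theorem.

The principle behind Theorem 3.3, that an optimal decision rule cannot be hurt by more information, is classical; see Blackwell [1]. Nitzan and Paroush [7] proved the optimality of log-odds weights for two alternatives. Zheng et al. [9] study optimality, monotonicity and hardness for Bayesian voting in crowdsourcing. We claim no novelty for Theorem 3.3 or for the optimality of these weights.

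The idea of reducing from the permanent with an always-correct source is from [3]. That proof enumerates vote-count vectors and uses a separate hardness lemma for matrices with a dominant first column. Our construction merges its two reductions, and adds the congruence that handles $\hat A$. Hazon et al. [4] proved that winning probabilities under plurality are #P-hard for general probabilistic voters. Theorem 4.1 imposes the further condition that every voter is good.

For source selection, [3] names Knapsack and Partition as starting points but does not give the reductions. Cao et al. [2] state NP-completeness of budgeted jury selection under majority voting. Their proof sketch reduces Knapsack to a more general polynomial knapsack problem, whereas ours constructs the sources explicitly. They also give the prefix algorithm of Proposition 5.2 for two alternatives.

## 7. CONCLUSIONS AND RESEARCH AGENDA

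PopAccu is monotonic with one false value, but can fail to be so with two. The hardness results of [3] do not depend on its monotonicity and have short direct proofs. We leave two questions open.

**Unknown popularities.** Is there a model that never abstains, does not know the popularities, is monotonic for all of them, and agrees with PopAccu whenever the accuracies exceed 1/2 and at most two values are reported?

**Selection without a budget.** We have neither proved nor refuted the polynomial-time assertion of [3, Theorem 5.4] for Accu and PopAccu under general popularities. For PopAccu, Section 3.1 rules out both monotonicity and Lemma 5.2 of [3] as routes to it.
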